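# WELL CONNECTED NETWORK PROBLEMS YIELD NEARLY COMPETITIVE CORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network flow games with arbitrary capacities and profits, and a different owner for each arc, are considered. Suppose that an optimal flow carries across every cut at least $k$ times the largest arc capacity. It is shown that every core allocation then differs from the payoffs generated by some system of node prices by at most a fraction $C/k$ of the total profit, summed over all players. The constant $C$ is large but absolute: it does not depend on the number of nodes or players, and no replication is assumed. The order $1/k$ is best possible, and it is not enough that each arc be small in every cut which contains it.

The same bound is proved for linear programming games in which activities are bounded and players may stay idle. The condition there is that each feasible trade of a player be a linear combination of the optimal trades, with coefficients whose squares sum to at most $1/k$.

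## INTRODUCTION

When the parts of a network belong to different owners, there are two classical ways to divide its profit. One may post a price at each node and let each owner keep what it earns by buying at one end of its arc and selling at the other. Or one may let the owners bargain, and require only that no coalition could do better alone. This gives the core.

Kalai and Zemel [9] showed, for a large class of linear programming games, that optimal dual prices always give a point of the core, and they asked for the converse. They proved it for networks with unit capacities and a different owner for each arc, as Shapley and Shubik [21] had done for assignment games. They also refuted it in general, by a network with three arcs. Further conditions for exact coincidence were found by Samet and Zemel [20]. For algorithms concerning the dual allocations of flow games, see [7].

Equality of capacities is a very special circumstance. Since Edgeworth, the expected reason for bargaining to reproduce prices has been competition. Owen [18] and Samet and Zemel [20] confirmed this for linear programming games by replicating the players, in the manner of Debreu and Scarf [6]; a quantitative replication theorem for exchange economies is in [4]. In a typical network, however, no two arcs join the same nodes.

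Without replication the standard tool is the Shapley–Folkman lemma, as in Anderson's theorem [2]. It gives up one player for each commodity. In a network every node is a commodity, and the whole profit may be paid to fewer arcs than there are nodes. The resulting bound then says nothing. It is known from continuum economies that, with many commodities, core equivalence depends on markets being thick in a suitable sense [17, 22].

In this paper we show that, for finite networks with a different owner for each arc, connectivity is such a notion of thickness. If an optimal flow carries across every cut at least $k$ times the largest capacity, then node prices reproduce any core allocation up to a fraction $C/k$ of the total profit. For undirected networks it suffices that every cut have that much capacity. In the other direction, on every undirected graph of edge connectivity $\lambda\ge3$, with arbitrary profits and capacities within a factor 3 of each other, the worst relative error is of order exactly $1/\lambda$. We also prove the bound $C/k$ for general linear programming games, under the conditions given in the abstract. We know of no earlier bound of this kind that is independent of the number of commodities.

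Two qualifications should be made at the outset. Our constant $C$ is very large. Also, the prices we obtain are nearly optimal dual solutions; with exactly optimal ones the statement would be false.

The proof does not limit the number of players who must be given up. It chooses them, so that their total payoff is small and yet they can absorb the rounding errors of all the others.

Section II defines the games and the error. Section III contains the rounding argument. Section IV applies it to linear programming games, and Section V to networks. Examples showing the limits of the results are collected in Section VI.

## II. Concepts from Game Theory and Linear Programming

Let $N=\{1,\dots,n\}$ be the set of players. Player $i$ chooses a *plan* $z^i$ from a bounded polyhedron $Z_i$ which contains $0$. The plan yields the profit $c^iz^i$ and the *trade* $B^iz^i\in\mathbb R^m$. The value of a coalition $S$ is

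$$V(S)=\max\Big\{\sum_{i\in S}c^iz^i:\ z^i\in Z_i,\ \ \sum_{i\in S}B^iz^i\ \trianglelefteq\ 0\Big\},\tag{1}$$

where $\trianglelefteq$ means $\le$ in some fixed rows and $=$ in the others. These are the linear programming games of [9], with bounded activities and the option of staying idle. Throughout, "game" means a game of this form.

Write $x(S)=\sum_{i\in S}x_i$. The set $\mathrm{CORE}(V)$ consists of the vectors $x$ with $x(N)=V(N)$ and $x(S)\ge V(S)$ for all $S$. Core allocations are nonnegative. They pay nothing to a player who is idle in some optimal solution for $N$, since $x_i\le V(N)-V(N\setminus\{i\})$.

A *price vector* is a vector $w\in\mathbb R^m$ which is nonnegative in the inequality rows. At these prices player $i$ earns

$$p_i(w)=\max_{z\in Z_i}\,(c^i-wB^i)z.$$

By duality, $V(N)=\min_w\sum_ip_i(w)$. The vectors $p(w)$ with $w$ a minimizer are the *dual allocations* of [9]. For $x\in\mathrm{CORE}(V)$ put

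$$\operatorname{gap}(x)=\min_w\sum_{i\in N}|x_i-p_i(w)|.\tag{2}$$

The gap vanishes exactly when $x$ is a dual allocation. In general, a minimizer in (2) is a dual solution whose value exceeds the optimum by at most $\operatorname{gap}(x)$.

We use fractional coalitions in the sense of Aubin [3]. Call a pair $(t,\zeta)$ *admissible* for $i$ if $0\le t\le1$ and $\zeta\in tZ_i$. These pairs form a polytope. A *fractional coalition* is a choice of admissible pairs $(t_i,\zeta^i)$ with $\sum_iB^i\zeta^i\trianglelefteq0$. Its *gain* against $x$ is

$$G=\sum_{i\in N}(c^i\zeta^i-t_ix_i).$$

Player $i$ is *partial* if $0<t_i<1$. Let $\Delta$ denote the largest gain of a fractional coalition.

**Lemma 1** Let $x\in\mathrm{CORE}(V)$.

(a) $\operatorname{gap}(x)\le2\Delta$.

(b) A fractional coalition whose set of partial players is $P$ has gain at most $x(P)$.

**Proof** The maximum of $(c^i-wB^i)\zeta-tx_i$ over admissible pairs is $(p_i(w)-x_i)^+$. Hence, by duality, $\Delta=\sum_i(p_i(w)-x_i)^+$ for some price vector $w$. Since $\sum_ip_i(w)\ge x(N)$, we also have $\sum_i(x_i-p_i(w))^+\le\Delta$. This gives (a).

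For (b), let $S=\{i:t_i>0\}$. The plans $\zeta^i\in Z_i$ are feasible for $S$, so $\sum_ic^i\zeta^i\le V(S)\le x(S)$. Thus $G\le\sum_{i\in S}(1-t_i)x_i\le x(P)$. ∎

**Remark 1.** Fix the plans $\zeta^i/t_i$ of a best fractional coalition and take a basic optimal solution in the variables $t_i$. At most $m$ players are then partial, so the gap is at most twice the sum of the $m$ largest payoffs. This is the Shapley–Folkman bound mentioned in the introduction.

## III. Optimization Problems Resulting in Nearly Competitive Cores

In this section we give a condition which makes the gap small. Fix $x\in\mathrm{CORE}(V)$ and an optimal solution $(z^{*i})$ of (1) for $S=N$. Fix also *reference plans*, that is, plans $r^i$ such that

$$r^i\in Z_i,\qquad 2z^{*i}-r^i\in Z_i.\tag{3}$$

The choice $r^i=z^{*i}$ is always available; a different one will be useful for undirected networks. Put $v_i=B^ir^i$.

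Verbally, a reserve is a set of players who, by small changes in their own activity, allow the others to make large changes in theirs. Formally, $R\subseteq N$ is an *$\eta$-reserve* if, for all plans $z^i\in Z_i$ and weights $a_i\ge0$ ($i\notin R$), there is $y\in\mathbb R^N$ with

$$|y_i|\le1\ \ (i\notin R),\qquad |y_j|\le\eta\ \ (j\in R),\tag{4}$$

$$\sum_{i\notin R}y_iB^iz^i+\sum_{j\in R}y_jv_j=0,\tag{5}$$

$$\sum_{i\notin R}a_iy_i^2\ \ge\ \frac1{324}\sum_{i\notin R}a_i.\tag{6}$$

The set $N$ is an $\eta$-reserve for every $\eta\ge0$. A superset of an $\eta$-reserve is again one: give the added players the plan $0$ and the weight $0$, and then reset their $y_i$ to $0$.

The next lemma rounds a fractional coalition by a random walk, as is usual in discrepancy theory [11]. Condition (6) does not promise that any player ever reaches $0$ or $1$, whereas Lemma 1(b) charges fully for each player who does not. We therefore run the walk forever, and show that the total demand on the reserve stays bounded.

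To *shift* player $j$ by $e$ means to add $e(1,r^j)$ to its pair. Let $L=8\cdot324$.

**Lemma 2** Let $R$ be an $\eta$-reserve, $F\subseteq N\setminus R$, $0<\varepsilon\le1$, and $\mu=L\eta(1+\ln(1/\varepsilon))$. Take a fractional coalition with gain $G$, in which the pair of each member of $R$ remains admissible under every shift in $[-\mu,\mu]$. By such shifts, and by changing the pairs of the members of $F$, one can obtain a fractional coalition whose gain $G'$ and set of partial players $P'$ satisfy

$$G'-x(P'\cap F)\ \ge\ G-\varepsilon\,x(F).$$

**Proof** Put $\rho=1-1/L$ and $\tau_\nu=\min\{1,\varepsilon^{-2}\rho^{2\nu}\}$ for $\nu=0,1,\dots$. At most $1+L\ln(1/\varepsilon)$ of these numbers equal $1$. The rest sum to at most $1/(1-\rho^2)\le L-1$. Thus

$$\eta\sum_\nu\tau_\nu\le\mu.\tag{7}$$

For $i\in F$ write $\zeta^i=t_iz^i$ with $z^i\in Z_i$. We keep $z^i$ fixed and vary $t_i$. Let $d_i=\min\{t_i,1-t_i\}$. Initially all members of $F$ are *live*. Just before step $\nu$, each live player with $d_i>\tau_\nu$ is *dropped* and never moves again.

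At step $\nu$, apply the definition of a reserve with the plans $(d_i/\tau_\nu)z^i$ and the weights $x_i\sqrt{d_i}$ for live players. Give all other players outside $R$ the plan and weight $0$. Let $y$ be the resulting vector and let $\xi=\pm1$ be a fair coin. Add $\xi d_iy_i$ to $t_i$ for each live $i$, and shift each $j\in R$ by $\xi\tau_\nu y_j$.

By (5) the total trade is unchanged. By (4) and (7) all pairs remain admissible. The steps are absolutely summable, so the walk converges to a fractional coalition. Each step has mean zero and the gain is linear and bounded, so the expected limiting gain is $G$.

In one step the distance of a live $t_i$ from its nearer endpoint is multiplied by $1+y_i$ or $1-y_i$, with equal probabilities. The new $d_i$ is at most this new distance. For $|y|\le1$ we have

$$\tfrac12\big(\sqrt{1+y}+\sqrt{1-y}\big)\le1-y^2/8.$$

By (6), therefore, a step multiplies $\sum_{i\text{ live}}x_i\sqrt{d_i}$ by at most $\rho$ in conditional expectation.

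A player dropped before step $\nu$ has $\tau_\nu<d_i\le1/2$, and hence $\rho^{-\nu}\sqrt{d_i}>1/\varepsilon$. It follows that

$$\rho^{-\nu}\sum_{i\text{ live}}x_i\sqrt{d_i}\ +\ \frac1\varepsilon\sum_{i\text{ dropped}}x_i,$$

evaluated at the start of step $\nu$, is a supermartingale. Its initial value is at most $x(F)$. So the players who are ever dropped have expected total payoff at most $\varepsilon x(F)$.

Every other member of $F$ has $d_i\le\tau_\nu\to0$ and is not partial in the limit. The required inequality thus holds in expectation, and hence for some outcome. ∎

**Proposition 1** There is an absolute constant $C$ with the following property. Let $A\subseteq N$ and $k\ge1$. Suppose that for every $K\ge1$ there is a $2K^{-1/2}$-reserve $R(K)$ with

$$x(R(K)\setminus A)\le128\,\frac Kk\,V(N).\tag{8}$$

Then $\operatorname{gap}(x)\le6x(A)+C\,V(N)/k$.

**Proof** We may take $R(K)=N$ for $K\ge k$. Put

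$$K_\ell=(72L)^2\,4^\ell,\qquad R_\ell=A\cup R(K_0)\cup\dots\cup R(K_\ell),\qquad F_\ell=R_{\ell+1}\setminus R_\ell.$$

Then $R_\ell$ is a $2K_\ell^{-1/2}$-reserve. The set $R_0$ and finitely many of the sets $F_\ell$ partition $N$.

Let $(\hat t_i,\hat\zeta^i)$ be a fractional coalition with gain $\Delta$. Average it with $(1,z^{*i})$ and $(0,0)$, which both have gain $0$. The average has gain $\Delta/3$. After a shift by $e$, the pair of player $j$ in this average is

$$(\tfrac16+e)(1,r^j)+\tfrac16(1,2z^{*j}-r^j)+\tfrac13(\hat t_j,\hat\zeta^j)+(\tfrac13-e)(0,0).$$

By (3) it is admissible whenever $|e|\le1/6$.

Starting from the average, apply Lemma 2 to $R_\ell$, $F_\ell$ and $\varepsilon_\ell=\exp(-2\ell)$, in decreasing order of $\ell$. Until its own layer is treated, a player is only shifted, and its shifts total at most

$$\sum_{\ell\ge0}2LK_\ell^{-1/2}(1+2\ell)=\frac1{36}\sum_{\ell\ge0}\frac{1+2\ell}{2^\ell}=\frac16.$$

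So the lemma applies at every stage. Once $F_\ell$ has been treated, its members do not move again.

Let $G$ and $P$ be the final gain and the final set of partial players. Lemmas 2 and 1(b) give

$$\frac\Delta3+\sum_\ell\big[x(P\cap F_\ell)-\varepsilon_\ell x(F_\ell)\big]\ \le\ G\ \le\ x(R_0)+\sum_\ell x(P\cap F_\ell).$$

Since $F_\ell\subseteq R(K_{\ell+1})\setminus A$, it follows from (8) that

$$\frac\Delta3\le x(A)+128K_0\frac{V(N)}k\Big(1+\sum_{\ell\ge0}4^{\ell+1}\varepsilon_\ell\Big)\le x(A)+1280K_0\frac{V(N)}k.$$

By Lemma 1(a) we may take $C=7680K_0$. ∎

From now on $C$ denotes this constant. We have not tried to reduce it.

## IV. Linear Programming Games

We now construct reserves in general games. For $S\subseteq N$ let $Q(S)=\sum_{j\in S}v_jv_j^{T}$, and let $\preceq$ denote the positive semidefinite order. We use a standard fact: for $\beta>0$, a vector $b$ can be written as $\sum_{j\in S}\alpha_jv_j$ with $\sum_j\alpha_j^2\le\beta$ if and only if $bb^T\preceq\beta Q(S)$.

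**Lemma 3** Suppose that $bb^T\preceq Q(R)/K$ for every trade $b\in B^iZ_i$ of every player $i\notin R$. Then $R$ is a $K^{-1/2}$-reserve.

We claim no novelty for this lemma. Up to constants it is a weak form of the Komlós conjecture, which has recently been proved (see [1, 10]). We include a short argument, borrowing the use of Fisher information and of a squared cosine from the recent work on that problem.

**Proof** Given the plans, write $B^iz^i=\sum_{j\in R}\alpha_{ji}v_j$ with $\sum_j\alpha_{ji}^2\le1/K$. Consider the following linear forms on $\mathbb R^{N\setminus R}$: the coordinates $y_i$, and the forms $\sqrt K\sum_i\alpha_{ji}y_i$ for $j\in R$. For each $i$, the squares of the coefficients of $y_i$ in all these forms sum to at most $2$.

Let $\varphi(s)=\cos^2(\pi s/2)$ for $|s|<1$, and $\varphi(s)=0$ otherwise. On $(-1,1)$ we have $-(\ln\varphi)''=\pi^2/(2\varphi)$. Draw $y$ from the density $f$ proportional to $\prod_g\varphi(g(y))$, where $g$ runs over our forms.

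If $g\ne0$, the density of $g(y)$ is $\varphi\psi$, where $\psi$ is even, and is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [19]. Both factors are nonincreasing on $[0,1]$, and $\varphi$ has mean $1/2$ there. Chebyshev's integral inequality gives

$$\mathbb E\,\frac1{\varphi(g(y))}=\int_{-1}^1\psi\ \le\ 2\int_{-1}^1\varphi\psi=2.$$

This bound is trivial for $g=0$. Hence $\mathbb E[-\partial_i^2\ln f]\le2\pi^2$.

On a line parallel to the $i$-th axis, both $f$ and $\partial_if$ tend to zero at the ends of the interval where $f>0$. Integration by parts therefore gives

$$\int\frac{(\partial_if)^2}f=\mathbb E[-\partial_i^2\ln f]\le2\pi^2,\qquad-\int y_i\,\partial_if=1.$$

By the Cauchy–Schwarz inequality, $\mathbb Ey_i^2\ge1/(2\pi^2)>1/324$. Thus some $y$ with $f(y)>0$ satisfies (6). Setting $y_j=-\sum_i\alpha_{ji}y_i$ for $j\in R$ gives (4) and (5). ∎

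To find a reserve of small payoff we use the theorem of Marcus, Spielman and Srivastava [12, Corollary 1.5]. It states that if $\sum u_iu_i^T=I$ and $\|u_i\|^2\le\delta$ for all $i$, then the vectors can be split into two parts, each with $\sum u_iu_i^T\preceq(1/\sqrt2+\sqrt\delta)^2I$. Taking complements and changing coordinates, we get the following.

(∗) If a finite family of vectors has $\sum vv^T=Q'$, and each member satisfies $vv^T\preceq Q'/q^2$, then it can be split into two parts, each with $\sum vv^T\succeq(\frac12-\frac{\sqrt2}q-\frac1{q^2})Q'$.

Repeated splitting of this kind is a known device; see [16].

**Theorem 1** Let $V$ be a game of the form (1), with reference plans satisfying (3), and let $k\ge1$. Call player $i$ *small* if each of its trades $b\in B^iZ_i$ can be written as

$$b=\sum_{j\in N}\alpha_jv_j\quad\text{with}\quad\sum_j\alpha_j^2\le1/k.\tag{9}$$

Let $A$ be the set of the remaining players. Then every $x\in\mathrm{CORE}(V)$ satisfies

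$$\operatorname{gap}(x)\le6x(A)+C\,V(N)/k.$$

**Proof** We verify the hypothesis of Proposition 1. For $K>k$ take $R(K)=N$. Now let $1\le K\le k$, and put $H=Q(N)/k$.

Form a family of vectors as follows. A small player $i$ contributes $v_i$, with cost $x_i$. A player $j\in A$ contributes $\lceil k\rceil$ copies of $v_j/\sqrt{\lceil k\rceil}$, with cost $0$. Every member $v$ satisfies $vv^T\preceq H$.

For $q>0$, say that a subfamily has *strength* $q$ if it has $\sum vv^T\succeq q^2H$. The whole family has strength $\sqrt k$. For $q\ge4$ we have

$$q^2/2-\sqrt2\,q-1\ \ge\ (q/\sqrt2-2)^2.$$

So by (∗) a subfamily of strength $q\ge4$ splits into two of strength $q/\sqrt2-2$.

Put $q_h=(\sqrt k+7)2^{-h/2}-7$. Then $q_0=\sqrt k$ and $q_{h+1}\le q_h/\sqrt2-2$. Let $h$ be the last index with $q_h\ge\sqrt K$. All earlier terms are at least $8\sqrt2-7>4$. We may therefore split $h$ times, always keeping the cheaper part. The result has strength $\sqrt K$ and cost at most $2^{-h}V(N)$. Since $q_{h+1}<\sqrt K$,

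$$2^{-h}\le2(\sqrt K+7)^2/k\le128K/k.$$

Let $R(K)$ consist of $A$ and the small players whose vectors were kept. It satisfies (8). Every trade $b$ of a player outside it has $bb^T\preceq H\preceq Q(R(K))/K$, so Lemma 3 applies. ∎

**Remark 2.** Condition (9) says that $(wb)^2\le\frac1k\sum_j(wv_j)^2$ for every $w\in\mathbb R^m$: there is no valuation of the commodities under which player $i$ is a dominant trader. The theorem allows several commodities per arc, gains and losses, production nodes, and owners of many arcs. It does not contain the replication theorems, because (9) restricts all feasible trades and not only the optimal ones.

## V. Well Connected Networks

A *network game* is given by a directed graph, with loops and parallel arcs allowed, whose arcs are the players. Arc $i$ has a capacity $u_i>0$ and an arbitrary real profit $c_i$ per unit of flow. It is either *one-way*, with $Z_i=[0,u_i]$, or *two-way*, with $Z_i=[-u_i,u_i]$. The rows of (1) require conservation of flow at every node, so the feasible flows are circulations. A network with a source and a sink is put in this form by identifying these two nodes.

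Condition (9) bounds an effective resistance, and it can fail in a network however large its cuts are. For instance, take a very long ring with $k$ parallel unit arcs between consecutive nodes, add two opposite unit arcs between antipodal nodes, and let all arcs be saturated. For the added arcs, the least possible $\sum\alpha_j^2$ is close to $1/2$. A condition on cuts thus needs a different construction of reserves.

We first show that a single spanning tree lets all other arcs follow random instructions to a fixed degree, however unequal their weights. The proof combines the parity construction of flows from a spanning tree (see Jaeger [8]) with a sequential coupling in the style of Marton [13].

**Lemma 4** Let $T$ be a spanning tree on a set of nodes $W$, directions being ignored. Let $F$ be a set of further arcs with both ends in $W$, and with weights $a_i\ge0$. For each $\sigma\in\{-1,1\}^F$ there is a circulation $Y(\sigma)$ on $F\cup T$, with values in $\{-1,0,1\}$, such that for uniformly random $\sigma$

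$$\mathbb E\sum_{i\in F}a_i\sigma_iY_i(\sigma)\ \ge\ \frac19\sum_{i\in F}a_i.$$

**Proof** Number the arcs of $F$ so that $a_1\ge a_2\ge\cdots$. For $D\subseteq F$, the sum modulo 2 of the fundamental cycles of the arcs of $D$ has even degrees and meets $F$ exactly in $D$. Decompose it into cycles and send one unit around each. This gives a circulation $X^D$ with values in $\{-1,0,1\}$.

Let $X=X^D$ for a uniformly random $D$. Let $h_i$ be the conditional entropy, in bits, of $X_i$ given $X_1,\dots,X_{i-1}$. The values $X_1,\dots,X_i$ determine $D\cap\{1,\dots,i\}$, so $h_1+\dots+h_i\ge i$ for every $i$. Summation by parts gives

$$\sum_ia_ih_i\ge\sum_ia_i.\tag{10}$$

We generate $(X_i)_{i\in F}$ and $\sigma$ together. Given the past, make two independent draws from the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$, and toss a fresh fair coin $\sigma_i$. Let $X_i$ be the larger draw if $\sigma_i=1$, and the smaller otherwise. Then $(X_i)$ has its correct law and $\sigma$ is uniform.

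Suppose the largest probability in this conditional law is $1-\delta$. The two draws differ with probability at least $\delta$, so the conditional mean of $\sigma_iX_i$ is at least $\delta/2$. By Gibbs' inequality against the distribution $(0.8,0.1,0.1)$, the entropy of the law is at most $\log_2(5/4)+3\delta\le\frac13+3\delta$. Averaging over the past, we obtain

$$\mathbb E\,\sigma_iX_i\ge(h_i-\tfrac13)/6.$$

With (10) this gives $\mathbb E\sum a_i\sigma_iX_i\ge\frac19\sum a_i$. Finally, let $Y(\sigma)$ be a circulation $X^D$ which maximizes $\sum a_i\sigma_iX_i^D$. ∎

Write $s_j=|r^j|$ for the size of the reference flow on arc $j$.

**Proposition 2** Let $U,K>0$. Suppose every arc outside $R$ has both ends in $W$ and capacity at most $U$. Suppose also that there is a random spanning tree $T\subseteq R$ of $W$ with $\Pr[j\in T]\le s_j/(KU)$ for all $j$. Then $R$ is a $(2/K)$-reserve.

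**Proof** Let plans $z^i$ and weights $a_i$ be given. If $z^i=0$, put $y_i=1$. Divide the other arcs outside $R$ into the classes

$$F_b=\{i:\ U2^{-b}\le|z^i|<U2^{1-b}\},\qquad b=0,1,\dots$$

For each tree $T$ and each class $F_b$, let $Y^{T,b}$ be given by Lemma 4 with the weights $a_iU2^{-b}/|z^i|\ge a_i/2$. Using the same signs for all trees, define the circulation

$$\Phi(\sigma)=\mathbb E_T\sum_bU2^{-b}\,Y^{T,b}(\sigma|_{F_b}).$$

For $i\notin R$ we have $|\Phi_i|\le|z^i|$. For $j\in R$ we have $|\Phi_j|\le2U\Pr[j\in T]\le2s_j/K$.

By Lemma 4, the mean over $\sigma$ of $\sum a_i\sigma_i\Phi_i(\sigma)/|z^i|$ is at least $\frac1{18}\sum a_i$, both sums being over the union of the classes. Fix a $\sigma$ which attains at least the mean. Put $y_i=\Phi_i/z^i$ on the classes. For $j\in R$ put $y_j=\Phi_j/r^j$, or $y_j=0$ if $r^j=0$.

Then (4) holds with $\eta=2/K$, and (5) holds because $\Phi$ is a circulation. Also $\sum_{i\notin R}a_i|y_i|\ge\frac1{18}\sum_{i\notin R}a_i$, which gives (6) by the Cauchy–Schwarz inequality. ∎

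We shall use the fractional form of the theorem of Nash-Williams [14] and Tutte [23]. Suppose that, in a graph with weights $s_j$, every partition of the nodes into $g$ groups is crossed by weight at least $\theta(g-1)$, where $\theta>0$. Then there is a random spanning tree which contains each arc $j$ with probability at most $s_j/\theta$.

We can now prove the main theorem.

**Theorem 2** Let $V$ be a network game, each arc being a separate player, with reference flows $r^j$ satisfying (3). Let $W$ be a nonempty set of nodes, $\kappa>0$ and $k\ge1$. Suppose that, whenever $W$ is divided into two nonempty parts, the arcs joining the two parts have $\sum|r^j|\ge\kappa$. Call an arc *small* if both its ends are in $W$ and its capacity is at most $\kappa/k$. Let $A$ be the set of the remaining arcs. Then every $x\in\mathrm{CORE}(V)$ satisfies

$$\operatorname{gap}(x)\le6x(A)+C\,V(N)/k.$$

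**Proof** We verify the hypothesis of Proposition 1. For $K>k/4$ take $R(K)=N$. Otherwise put $U=\kappa/k$ and $\theta=KU$, so that $U\le\theta\le\kappa/4$.

*The selection.* Scan the arcs which have both ends in $W$ and weight $s_j>0$. Take first those of $A$, and then the small ones in nondecreasing order of $x_j/s_j$. Maintain a partition of $W$ into *blocks*, initially single nodes. *Select* a scanned arc if it joins two different blocks.

Call a family of $q\ge2$ blocks *dense* if the selected arcs joining different blocks of the family weigh at least $\theta(q-1)$. After each selection, as long as a dense family exists, merge an inclusion-minimal one into a single block. (This is a variant of the sparse connectivity certificates used in [5].) Let $R(K)$ consist of $A$ and the selected arcs.

Consider a moment between two scans. Let $\beta$ be the number of blocks and $M$ the weight of the selected arcs which join different blocks. No family is dense, so $M\le\theta(\beta-1)$. By hypothesis, all arcs joining different blocks weigh together at least $\frac\kappa2(\beta-1)$. Those among them which have been scanned were selected. Therefore

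$$\text{the unscanned arcs weigh at least }\ \tfrac\kappa4(\beta-1).\tag{11}$$

In particular, the process ends with one block.

*The set $R(K)$ is a reserve.* Consider a merger of a minimal dense family of $q$ blocks. If the family is divided into $g\ge2$ groups, then by minimality the selected arcs joining different blocks of the same group weigh in total at most $\theta(q-g)$. So those joining different groups weigh at least $\theta(g-1)$. Hence there is a random tree of selected arcs connecting the $q$ blocks, which uses each arc $j$ with probability at most $s_j/\theta$.

Each selected arc takes part in only one merger. The union of these trees is thus a random spanning tree of $W$ with the same bounds. By Proposition 2, $R(K)$ is a $(2/K)$-reserve, and so a $2K^{-1/2}$-reserve.

*The set $R(K)$ satisfies (8).* Let $\Pi=(\theta+U)(\beta-1)-M\ge0$. Suppose a small arc $j$ is selected. If no merger follows, $\Pi$ falls by $s_j$. If mergers follow and reduce $\beta$ by $g\ge1$, then $M$ falls by at most $\theta g$, because no family was dense before $j$ was selected. In that case $\Pi$ falls by at least $Ug\ge s_j$.

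Take any final segment of the list of small arcs, and let $\beta$ be the number of blocks when it begins. The arcs selected from it weigh at most $(\theta+U)(\beta-1)\le2\theta(\beta-1)$. By (11), this is at most $8K/k$ times the weight of the segment.

Along the list, $x_j/s_j$ is nonnegative and nondecreasing. It is therefore a nonnegative combination of indicators of final segments. Summing the corresponding inequalities gives $x(R(K)\setminus A)\le(8K/k)V(N)$. ∎

**Corollary 1** In a network game, delete the arcs and nodes not used by some optimal flow. Suppose that this flow carries across every cut of the remaining graph, counting both directions, at least $k\ge1$ times the largest remaining capacity. Then every core allocation of the original game has $\operatorname{gap}(x)\le C\,V(N)/k$.

**Proof** Take $r=z^*$ and let $W$ be the set of remaining nodes (any single node, if the flow is zero). The arcs of $A$ are idle, so $x(A)=0$. ∎

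For two-way arcs the hypothesis can be put on the capacities alone. Indeed, $r^j=\pm u_j$ satisfies (3) if its sign is that of $z^{*j}$, either sign being allowed when $z^{*j}=0$.

This gives a counterpart of the theorem of [9] that, with unit capacities, the core of the maximal flow game is the convex hull of the minimum cuts. A *cut vector* pays each edge of some source–sink cut its capacity, and pays the other edges nothing.

**Corollary 2** Consider the maximal flow game on an undirected network, each edge being a separate player. Suppose every cut of the graph has capacity at least $k\ge1$ times the largest edge capacity. Then every core allocation is within $\ell_1$ distance $2C\,V(N)/k$ of a convex combination of cut vectors.

**Proof** Apply Theorem 2 with $r^j=\pm u_j$ and $A=\emptyset$, and let $p=p(w)$ attain the gap. An edge $j=ab$ has $p_j=u_j|\pi_a-\pi_b|$, for node potentials $\pi$ equal to $1$ at the source and $0$ at the sink. Truncating $\pi$ to $[0,1]$ gives a vector $p'\le p$. It is the average of the cut vectors of the level sets of $\pi$ over levels in $(0,1)$. In particular $p'(N)\ge V(N)$, so $\|p-p'\|_1\le p(N)-V(N)\le\operatorname{gap}(x)$. ∎

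**Corollary 3** Let a graph have edge connectivity $\lambda\ge3$. Consider all network games on it with two-way arcs, capacities in $[\frac13,1]$, arbitrary profits and $V(N)>0$. The supremum of $\operatorname{gap}(x)/V(N)$ over these games and their core allocations lies between $1/(2\lambda)$ and $3C/\lambda$.

**Proof** The upper bound is Theorem 2 with $r^j=\pm u_j$ and $\kappa=k=\lambda/3$. The lower bound is Example 1 below. ∎

**Remark 3.** We do not know whether a condition on cuts alone suffices when each player may own two arcs.

## VI. Examples

**Example 1** We show that the order $1/\lambda$ is attained on every graph of edge connectivity $\lambda\ge3$. Fix a minimum cut, and write $\lambda=2h-1+g$ with $g\in\{2,3\}$. Then $1\le h\le\lambda/2$. All arcs are two-way.

Choose $h$ *forward* edges of the cut, with capacity $1$ and profit $1$ per unit sent from the first side to the second. The other edges of the cut are *backward*. Of these, $h-1$ have capacity $1$, and $g$ *narrow* ones have capacity $1/g$. Edges inside the two sides have capacity $1$. Only forward edges have nonzero profit.

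The profit of a coalition is at most the smaller of its forward and backward capacities. Since the cut is minimum, every cut of the subgraph on either side has at least $\lambda/2\ge h$ edges. So $h$ units can be routed within each side, and $V(N)=h$.

Pay $1/2$ to each unit edge of the cut. Pay nothing to one narrow edge, and divide $1/2$ equally among the other narrow edges. Pay nothing to the inner edges. The total is $h$.

Consider a coalition with $i$ forward edges, $j$ unit backward edges and $b$ narrow edges. If $i\le j$, its value is at most $(i+j)/2$. If $i>j$, its value is at most $j+b/g\le(i+j)/2+b/g-1/2$, and any $b$ narrow edges receive at least $b/g-1/2$. So the allocation is in the core.

Two of the narrow edges have payoffs which differ by at least $1/4$. At any prices, their earnings differ by at most the total earnings of the inner edges, since each side is connected. Hence

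$$\operatorname{gap}(x)\ge1/4\ge V(N)/(2\lambda).$$

On a graph with two nodes, all players satisfy (9) with $k=h$. Thus the order $1/k$ is best possible in Theorem 1 as well. On two nodes the arcs may also be taken one-way, which gives the same conclusion for Corollary 1. The case $h=1$, $g=2$ is then, up to scale, the three-arc example of [9].

**Example 2** The gap cannot be replaced by the distance to the set of dual allocations. Take the one-way network on two nodes just described, with $g=2$, and delete the narrow arc which was paid $1/2$. The remaining payoffs satisfy all coalition constraints and sum to the new value $h-\frac12$, so they lie in the core.

The forward arcs now have spare capacity. The only dual allocation pays each backward arc its capacity. Its $\ell_1$ distance from our allocation is $h>V(N)$, although Corollary 1 applies with $k=2h-1$.

**Example 3** One might expect it to be enough that each arc be small in every cut which contains it. For each positive integer $k$ we construct a one-way network with two properties:

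(i) with $r=z^*$, every trade of every arc equals $\sum\alpha_jv_j$ with $|\alpha_j|\le1/k$ for all $j$;

(ii) some core allocation has $\operatorname{gap}(x)\ge V(N)/6$.

By (i), the capacity of each arc is at most $1/k$ of the optimal flow across any cut which separates its ends. So the hypothesis of Corollary 1 cannot be weakened in this way, and (9) cannot be replaced by a bound on the largest coefficient. The construction uses the diamond graphs familiar from metric embedding [15].

Let $J=2k^2(k+1)$. A *link* of depth $d$ from node $a$ to node $b$ has capacity $2^{-d}$ and is defined recursively.

* If $d=J$, it consists of $k$ equal parallel arcs, with zero profit and zero payoff.
* If $d<J$, it consists of two new nodes $e,f$, four links of depth $d+1$ placed on $(a,e)$, $(e,b)$, $(a,f)$, $(f,b)$, and a *crossing*.

To define the crossing, put $\delta=2^{-d}/(2k)$ and $\omega=4^{-d}/J$. It has one arc from $e$ to $f$ of capacity $2\delta$, paid $2\omega$. It has two arcs from $f$ to $e$ of capacity $\delta$, paid $3\omega/2$ and $\omega/2$. All three have profit $\omega/\delta$ per unit. The numbers $\omega$ of all crossings sum to $1$.

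The network is a link of depth $0$, closed into a circuit by two bundles in series. The first has $k$ arcs of capacity $1/k$, and the second has $k+1$ arcs of capacity $1/(k+1)$. These *return arcs* have profit $1$ per unit and are paid their capacities. Saturating all arcs gives a circulation with profit $6=x(N)$.

To show that this flow is optimal and that $x$ is in the core, take any coalition and any circulation on its arcs. We compare profits with payoffs.

*One crossing.* Let the flows on its three arcs be $g_0\delta$, $g_1\delta$, $g_2\delta$, in the order above, and put $\tau=g_0-g_1-g_2$. The profit of the coalition's arcs can exceed their payoff only if it contains the third arc and not the second. The excess is then $\omega(g_2-\frac12)$ without the first arc, and $\omega(\tau+2g_2-\frac52)$ with it. Both are at most $\omega(|\tau|-\frac12)$. In all cases, therefore, the excess is at most $\omega\tau^2/2$.

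*All crossings.* The *load* of a link is the flow through it divided by its capacity. If a link has load $\ell$, the loads of its four sublinks have mean $\ell$. By conservation, the two loads at $e$ differ by $|\tau|/k$, and so do the two at $f$. Hence the four loads have mean square at least $\ell^2+\tau^2/(4k^2)$.

Let $\ell_0$ be the load at depth $0$. The loads at depth $J$ lie in $[0,1]$ and have mean $\ell_0$, so their mean square is at most $\ell_0$. Summing over depths, we find that the total excess of the crossings is at most

$$\frac{2k^2}J\,\ell_0(1-\ell_0)=\frac{\ell_0(1-\ell_0)}{k+1}.$$

*The return arcs.* Suppose the coalition has $n_1$ arcs of the first bundle and $n_2$ of the second. Put $e_1=n_1-k\ell_0\ge0$ and $e_2=n_2-(k+1)\ell_0\ge0$. The number $e_1-e_2$ differs from $\ell_0$ by an integer, so $e_1+e_2\ge\min\{\ell_0,1-\ell_0\}$. The payoffs of these arcs exceed their profits by

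$$\frac{e_1}k+\frac{e_2}{k+1}\ \ge\ \frac{\ell_0(1-\ell_0)}{k+1}.$$

This cancels the excess of the crossings. Thus $V(N)=6$ and $x\in\mathrm{CORE}(V)$.

The two parallel arcs of a crossing earn the same at all prices, while their payoffs differ by $\omega$. Hence $\operatorname{gap}(x)\ge1$, which is (ii).

For (i), the trade of an arc in a bundle can be spread evenly over that bundle. The trade of a crossing arc has size at most $2\delta$. Send half of it through $a$ and half through $b$, with the appropriate signs, spreading it evenly over the depth $J$ arcs of the four sublinks. Each of these arcs then carries at most $1/k$ of its optimal flow.
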